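# How Much Can Pre-whitening Gain? The Value of Time Order in Multivariate Functional Regression with Gaussian Autoregressive Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pre-whitening uses the time order of the observations, while the working independence estimator does not. We determine what this order is worth for a response of fixed dimension $d$, i.i.d. functional covariates, and Gaussian $VAR(1)$ errors independent of the covariates. For every coefficient matrix with spectral radius at most $1-1/T$, the Fisher information matrix of $T$ unordered observations is, up to logarithmic factors, $T\Gamma^{-1}+\min(T,e^{I})J$. Here $\Gamma$ is the error covariance, $J$ is the information per ordered observation, and $I$ is the mutual information between consecutive errors.

When the error components are independent with a common known autocorrelation $\rho\ge0$, we also obtain the pointwise minimax risks over Hölder balls with and without time order, the latter up to logarithmic factors in the sample size. This locates the most favorable $\rho$. With polynomial small ball probabilities, the ratio of the two risks is at most of order $T^{1/8}$, and this exponent can be attained. For Brownian covariates and a Lipschitz regression function evaluated at the origin, its maximum over $\rho$ converges to $1+2/\max(d,2)$.

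*Keywords:* Autoregressive process, Fisher information, Functional data, Minimax lower bound, Pre-whitening

## 1. Introduction

Curves used as explanatory variables are often recorded one after another, and the regression errors are then serially correlated. The usual kernel estimators for functional data (Ferraty and Vieu, 2006) make no use of this correlation. Dabo-Niang et al. (2016), building on Xiao et al. (2003), exploit it in the model
$$Y_t=m(X_t)+u_t,\qquad t=1,\dots,T, \tag{1}$$
where $Y_t\in\mathbb R^d$, $X_t$ is functional and $u_t$ is a vector autoregression. They filter the responses before smoothing, and report reductions in squared error of about 25%. In their experiments the benefit first grows with the autocorrelation and then falls. They leave this "sweet spot" as a matter for further work.

We ask how large the benefit can be for any method, and where it is largest. Call an estimator *order-blind* if it is unchanged when the pairs $(X_t,Y_t)$ are permuted. Working independence estimators are order-blind, including those tuned by leave-one-out cross-validation. Comparing the best order-blind estimator with the best of all estimators isolates the gain that requires time order.

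Our first result gives the information in the unordered sample, as a matrix and up to logarithmic factors. It is uniform over all Gaussian $VAR(1)$ errors with spectral radius at most $1-1/T$, without any symmetry or norm condition on the coefficient matrix. The loss caused by shuffling is governed, in all directions at once, by the mutual information between consecutive errors. We then take the coefficient matrix $\rho I_d$, derive the minimax risks and locate the sweet spot. For Brownian covariates we obtain exact constants. When $d\ge3$ and $\rho$ is close to one, an explicit order-blind estimator recovers part of the gain, and for $d\ge5$ it can recover all of it.

Several earlier results are close to ours. For a fixed scalar error process, Linton and Mammen (2008) and Liu et al. (2010) improve the variance constant of Xiao et al. (2003). Efromovich (1999), Yang (2001) and Kulik and Raimondo (2009) show that, under a random design, strong dependence affects the rate for the level of $m$ but not for its shape. Theorem 2(i) below is a pointwise, near unit root version of their principle. Pointwise lower bounds for functional covariates and independent errors are due to Mas (2012) and Chagny and Roche (2016).

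Concerning unordered data, Smiga et al. (2023) study the Fisher information in the empirical distribution of a fixed process with finitely many states. Han and Niles-Weed (2024) and Liang and Han (2025) compare shuffled *independent* variables with i.i.d. ones, and a volume term analogous to our $e^I$ appears in the latter work. To our knowledge, neither the information in a shuffled vector autoregression nor the largest gain has been determined.

Section 2 states the assumptions and results, Section 3 evaluates them in examples, and Section 4 concludes. All proofs are in the Appendix.

## 2. Assumptions and main results

The covariates take values in a semi-metric space $(\mathcal C,\mathrm{dist})$, and $x\in\mathcal C$ is fixed. We write $|\cdot|$ for the Euclidean norm, $\preceq$ for the order of symmetric matrices, and $\ell=\log T$.

**H1** *(Errors)* The process $u_t=\Pi u_{t-1}+e_t$ is stationary, $\Pi$ has spectral radius below one, and the $e_t$ are i.i.d. $\mathcal N_d(0,\Sigma)$ with $\Sigma$ invertible.

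**H2** *(Design)* The $X_t$ are i.i.d. and independent of the errors. The small ball probability $\phi(h)=\mathbb P[\mathrm{dist}(X_1,x)\le h]$ is positive for $h>0$.

**H3** *(Smoothness)* The function $m$ belongs to the class $\mathcal M$ defined by $|m|\le1$ and $|m(y)-m(z)|\le L\,\mathrm{dist}(y,z)^\beta$, with $L>0$ and $0<\beta\le1$.

**H4** *(Common autocorrelation)* $\Sigma=I_d$ and $\Pi=\rho I_d$, with $\varepsilon=1-\rho\in(0,1]$.

The error parameters may vary with $T$. The positive constants $c,C$ depend only on $d$ in Theorem 1, and only on $(d,L,\beta,\phi)$ elsewhere. All bounds hold for $T$ above a threshold with the same dependence. We write $A\asymp B$ if $cB\le A\le CB$.

Let $\Gamma=\mathrm{Var}(u_t)$, and set
$$J=\Sigma^{-1}+\Pi'\Sigma^{-1}\Pi,\qquad V=(\det\Gamma/\det\Sigma)^{1/2}.$$
Then $\log V$ is the mutual information between $u_t$ and $u_{t+1}$.

Let $\pi$ be an independent uniform permutation, and let $p$ be the density of $U=(u_{\pi(1)},\dots,u_{\pi(T)})$. Define the $d\times d$ matrix
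$$\mathcal I_T=\sum_{i=1}^T\mathbb E\big[\nabla_i\log p(U)\,\nabla_i\log p(U)'\big].$$
Under **H2**, if $g$ is bounded and $\mathbb Eg(X_1)=0$, the Fisher information of the unordered sample along $\theta\mapsto m+\theta g$ is $\mathbb E[g(X_1)'\mathcal I_Tg(X_1)]$. For the ordered sample, the corresponding matrix is $\Gamma^{-1}+(T-1)J\preceq TJ$.

**Theorem 1.** *Under **H1**,*
$$T\Gamma^{-1}\preceq\mathcal I_T\preceq T\Gamma^{-1}+\min(T,CV\ell^{d+1})\,(J-\Gamma^{-1}). \tag{2}$$
*If the spectral radius of $\Pi$ is at most $1-1/T$, then also*
$$\mathcal I_T\succeq c\,\{T\Gamma^{-1}+\ell^{-2}\min(T,V)\,J\}. \tag{3}$$

**Remark 1.** For a fixed error process, (2) gives $\mathcal I_T=T\Gamma^{-1}+O(\ell^{d+1})$, so shuffling leaves essentially the information of independent errors. If $V\ge T$, (3) shows that shuffling costs at most a factor $C\ell^2$.

We now turn to the estimation of $m(x)$ under **H4**. Let
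$$R_T=\inf_{\widehat m}\sup_{m\in\mathcal M}\mathbb E|\widehat m-m(x)|^2,$$
and let $R_T^{\rm ob}$ be the same infimum over order-blind estimators. In both cases the estimator may depend on $\rho$ and on the law of $X_1$.

Put $I_t=\mathbf 1\{\mathrm{dist}(X_t,x)\le h\}$. We use three estimators of the form $\bar Y+D_j$, where $\bar Y$ is the sample mean and empty averages are zero.

1. $D_1$ is the average of $Y_t-\bar Y$ over the $t$ with $I_t=1$. This gives the working independence estimator with the uniform kernel. Its maximum risk, minimized over $h$, is denoted by $R_T^{\rm wi}$.
2. $D_2$ is the average of $Y_t-Y_{t-1}$ over the even $t$ with $I_t=1$. This uses the filter of Dabo-Niang et al. (2016) with the constant pilot $\bar Y$ and the coefficient matrix $I_d$.
3. $D_3=(T\phi(h))^{-1}\sum_{t\ne r}I_t\,\psi(Y_t-Y_r)$, which is order-blind.

To define $\psi$, let $F(y)=\int e^{\mathrm i\omega\cdot y}\widehat F(\omega)d\omega$ be the convolution of $y\mathbf 1\{|y|\le\ell\}$ with the $\mathcal N_d(0,4I_d)$ density. Then
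$$\psi(y)=\int e^{\mathrm i\omega\cdot y}\frac{\widehat F(\omega)}{G(\omega)}\,d\omega,\qquad G(\omega)=\frac1T\sum_{t\neq r}\mathbb Ee^{\mathrm i\omega\cdot(u_t-u_r)}.$$

Finally, set
$$r(n)=\min\Big\{1,\ \inf_{h>0}\Big(L^2h^{2\beta}+\frac1{n\phi(h)}\Big)\Big\},\qquad \lambda=\min\Big(1,\frac1{T\varepsilon^2}\Big).$$

**Theorem 2.** *Under **H1**–**H4**, the following hold uniformly in $\rho\in[0,1)$.*

*(i) $R_T\asymp r(T)+\lambda$.*

*(ii) $c\{r(N_+)+\lambda\}\le R^{\rm ob}_T\le C\{r(N_-)+\lambda\}$, where*
$$N_+=T\varepsilon+\min(T,\varepsilon^{-d/2}\ell^{d+1}),\qquad N_-=T\varepsilon+\ell^{-C}\min(T,\varepsilon^{-d/2}).$$

*(iii) If $T\varepsilon^2\ge1$, then $R_T^{\rm wi}\asymp r(T\varepsilon)+\lambda$.*

In particular, uniformly consistent estimation requires $T\varepsilon^2\to\infty$. The next theorem locates the sweet spot. Put $\nu(\eta)=\max\{1-\eta,\min(1,d\eta/2)\}$.

**Theorem 3.** *Assume **H1**–**H4**.*

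*(a) Suppose that $\phi(h)\asymp h^\tau$ as $h\to0$, with $\tau>0$. Let $a=2\beta/(2\beta+\tau)$ and $\eta_*=\min\{(1-a)/2,\ 2/(d+2)\}$. Then*
$$\sup_{0\le\rho<1}R_T^{\rm ob}/R_T=T^{a\eta_*+o(1)}.$$
*Among the sequences $\rho=1-T^{-\eta}$, only $\eta=\eta_*$ attains this exponent. Moreover,*
$$c\sup_{0\le\rho<1}\frac{R_T^{\rm ob}}{R_T}\le\sup_{T\varepsilon^2\ge1}\frac{R_T^{\rm wi}}{R_T}\asymp T^{a(1-a)/2}\le T^{1/8}.$$

*(b) Suppose that $-\log\phi(h)\sim bh^{-\kappa}$ as $h\to0$, with $b,\kappa>0$. Let $q=2\beta/\kappa$ and $r_T=L^2(b/\log T)^q$. For $\rho=1-T^{-\eta}$ with fixed $0\le\eta<1/2$,*
$$R_T\sim r_T,\qquad R_T^{\rm ob}\sim\nu(\eta)^{-q}r_T,\qquad R_T^{\rm wi}\sim(1-\eta)^{-q}r_T .$$
*Along any sequence with $T\varepsilon^2\to\infty$, we have $\limsup R_T^{\rm wi}/R_T\le2^q$. Finally,*
$$\lim_{T\to\infty}\ \sup_{0\le\rho<1}\frac{R_T^{\rm ob}}{R_T}=\Big(1+\frac2{\max(d,2)}\Big)^q .$$

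**Remark 2.** Two mechanisms can stop the gain from growing with $\rho$. The first is that the level of $m$ becomes hard to estimate for every method, which is the term $\lambda$. The second is that the cloud of responses spreads out and begins to reveal which points are close in time, which is the term $\varepsilon^{-d/2}$. In case (b), the second mechanism acts first exactly when $d\ge3$.

## 3. Numerical illustrations

The values below are computed from the theorems, not from simulations.

### 3.1. The sweet spot

The scalar simulation of Dabo-Niang et al. (2016) uses a square root regression function and one principal component. This suggests the values $\beta=1/2$ and $\tau=1$, for which $a=1/2$ and the bound $T^{1/8}$ is attained.

For an infinite-dimensional example, take Brownian motion in $L^2[0,1]$, with $x=0$ and $\beta=1$. Then $-\log\phi(h)\sim1/(8h^2)$ (see Li and Shao, 2001), so $q=1$. Table 1 covers both examples and includes the dimension $d=24$ of their ozone study.

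*Table 1: Most favorable $\eta$ in $\rho=1-T^{-\eta}$, and largest ratio $R_T^{\rm ob}/R_T$*

| $d$ | 1 or 2 | 3 | 6 | 24 |
|---|---|---|---|---|
| $a=1/2$: best $\eta$ | 1/4 | 1/4 | 1/4 | 1/13 |
| $a=1/2$: exponent of $T$ in the ratio | 1/8 | 1/8 | 1/8 | 1/26 |
| Brownian: best $\eta$ | $\uparrow1/2$ | 2/5 | 1/4 | 1/13 |
| Brownian: limiting ratio | 2 | 5/3 | 4/3 | 13/12 |

In the Brownian example, whenever consistent estimation is possible, no method can asymptotically do better than halve the maximum risk of working independence. If $2/d\le\eta<1/2$, the order-blind estimator $\bar Y+D_3$ is asymptotically minimax among all estimators.

### 3.2. An example without persistence

When $d\ge2$, $V$ can be large even though no root is near the unit circle. Take $\Sigma=I_2$ and $\Pi=\begin{pmatrix}0&z\\0&0\end{pmatrix}$ with $z\ge1$. The errors are 1-dependent, with $\Gamma=\mathrm{diag}(1+z^2,1)$, $J=\mathrm{diag}(1,1+z^2)$ and $V\asymp z$.

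The second error component is white noise, so pre-whitening leaves the second response unchanged. On its own, that response carries information $T$. By Theorem 1, the second diagonal entry of $\mathcal I_T$ is $T+z^2\min(T,z)$ up to logarithmic factors. For $z=T^\alpha$ with $\alpha>1/3$, even the unordered sample holds polynomially more information about this component than the pre-whitened response does.

## 4. Conclusion

For Gaussian $VAR(1)$ errors with spectral radius at most $1-1/T$, the information that survives shuffling is governed by the mutual information between consecutive errors. With a common autocorrelation, this yields the sweet spot and the largest gain available to any form of pre-whitening.

Some questions remain. We have not found the exact logarithmic factors in Theorem 1. The matching estimators are constructed only under **H4** and for i.i.d. covariates, and $D_3$ uses $\rho$ and $\phi(h)$. Autoregressions of higher order are not covered.

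## 5. Appendix: Proofs of Theorems

### 5.1. Two lemmas

The first lemma shows that the unordered sample says little about the innovation that follows each point. We place a lattice variable between consecutive errors and bound a sum over paths by a permanent. Gaussian smoothing on a lattice is borrowed from Micciancio and Regev (2007). Counting types is a known tool for shuffled independent variables (Tang and Polyanskiy, 2023).

**Lemma 1.** *Under **H1** with $\Sigma=I_d$, we have $\sum_i\mathbb E\big|\mathbb E[e_{\pi(i)+1}\mid U]\big|^2\le CV\ell^{d+1}$.*

*Proof.* Let $\gamma_v$ be the $\mathcal N_d(0,vI_d)$ density and let $\delta=\ell^{-1/2}$. Poisson summation gives, uniformly in $y$,
$$\delta^d\sum_{w\in\delta\mathbb Z^d}\gamma_v(w-y)=1+O(T^{-4}),\qquad v\in\{1/4,1/2\}. \tag{4}$$
Given the errors and $\pi$, draw $w_1,\dots,w_T\in\delta\mathbb Z^d$ independently, with probabilities proportional to $\gamma_{1/4}(w_t-\Pi u_t-e_{t+1}/2)$. By (4), for every $a\in\mathbb R^d$,
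$$\mathbb E\big[e^{a\cdot(w_t-\Pi u_t-e_{t+1}/2)}\mid u\big]\le(1+CT^{-4})e^{|a|^2/8}.$$
Thus $w_t-\Pi u_t-e_{t+1}/2$ is sub-Gaussian, and by Jensen's inequality its conditional mean is $O(T^{-2})$. Put $W_i=w_{\pi(i)}$ and $a_i=\mathbb E[W_i-\Pi U_i\mid U]$. It suffices to bound $\sum_i\mathbb E|a_i|^2$.

Let $\mathcal E$ be the event that $w_t'\Gamma^{-1}w_t\le C\ell$ for all $t$. Since $\Gamma=\Pi\Gamma\Pi'+I_d$, we can choose $C$ so that $\mathbb P(\mathcal E^c)\le T^{-2}$. As $\Gamma\succeq I_d$, this ellipsoid contains $M\le CV\ell^d$ lattice points.

We use (4) and the identity $\gamma_1(z-y)\gamma_{1/4}(w-\frac{y+z}2)=\gamma_{1/2}(w-y)\gamma_{1/2}(z-w)$. They show that the density of $(U,W)$ at $(y,w)$ is at most
$$2P(y,w)\prod_{i=1}^T\delta^d\gamma_{1/2}(w_i-\Pi y_i),$$
where, with $p_0$ the density of $u_1$ and $o$ ranging over the permutations,
$$P(y,w)=\frac1{T!}\sum_op_0(y_{o(1)})\prod_{t<T}\gamma_{1/2}(y_{o(t+1)}-w_{o(t)}).$$

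An ordering with $o(T)=j$ is determined by its predecessor map. This map is a bijection from $\{1,\dots,T\}$ onto $\{0,\dots,T\}\setminus\{j\}$, where $0$ marks the start. Summing over all such bijections bounds the contribution of these orderings by a probability density in $y$. It is the density of a random permutation of independent vectors with laws $p_0$ and $\mathcal N_d(w_i,I_d/2)$, $i\ne j$.

This density depends only on the multiset $\{w_i:i\ne j\}$, which has at most $T^M$ possible values on $\mathcal E$. Let $Q$ be the average of the corresponding densities. Summing over $j$ gives $P(y,w)\le T^{M+1}Q(y)$ on $\mathcal E$.

Set $Z=\sum_i\{a_i\cdot(W_i-\Pi U_i)-|a_i|^2/4\}$. Summing first over $w$ with (4), we obtain
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,e^Zp(U)/Q(U)\big]\le4T^{M+1}.$$
Jensen's inequality and $\mathbb E[Q(U)/p(U)]=1$ then give $\mathbb E[\mathbf 1_{\mathcal E}Z]\le\log(1+4T^{M+1})+1$. Also $Z\le\sum_t|w_t-\Pi u_t|^2$, so $\mathbb E[\mathbf 1_{\mathcal E^c}Z]\le C$ by Cauchy–Schwarz. Since $\mathbb EZ=\frac34\sum_i\mathbb E|a_i|^2$, the lemma follows. ∎

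The second lemma controls how often the errors return to a unit cube. Let $S_k=\mathrm{Var}(u_k\mid u_0)$.

**Lemma 2.** *Under **H1**, with $\Sigma=I_d$ and spectral radius at most $1-1/T$,*
$$K:=\sum_{k=1}^T(\det S_k)^{-1/2}\le C(\ell+T/V).$$

*Proof.* The matrix $A=\Gamma^{-1/2}\Pi\Gamma^{1/2}$ is a contraction, and
$$S_k=\sum_{0\le j<k}\Pi^j(\Pi^j)',\qquad\det S_k=V^2\det\{I_d-A^k(A^k)'\}.$$
Order the eigenvalues of $\Pi$ so that $|z_1|\ge\dots\ge|z_d|$. For $d\ge2$, put $\theta=1-|z_2|\ge1/T$ and $n_0=\lceil(d+1)\ell/\theta\rceil$. For $d=1$, put $n_0=1$.

*Lags $k<192n_0$.* For $d=1$ these contribute at most $192$, so let $d\ge2$. Choose a unitary basis in which $\Pi$ is lower triangular. The determinant of a positive definite matrix $S$ is the product over $i$ of the pivots
$$\min\{v^*Sv:\ v_i=1,\ v_l=0\text{ for }l>i\}.$$
The $i$th pivot of $S_k$ is at least $\sum_{0\le j<k}|z_i|^{2j}$. Keeping the two largest eigenvalues gives $\det S_k\ge c\min(k,1/\theta)^2$. These lags therefore contribute at most $C\ell$.

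*Lags $k\ge192n_0$.* Let $A_0$ be the restriction of $A$ to an invariant complex hyperplane with eigenvalues $z_2,\dots,z_d$. Its Schur form gives $\|A_0^{n_0}\|\le d(2n_0)^de^{-\theta(n_0-d)}\le1/2$. (For $d=1$ this block is empty.) In a suitable unitary basis,
$$B:=A^{n_0}=\begin{pmatrix}B_0&y\\0&\mu\end{pmatrix},\qquad\|B_0\|\le\tfrac12,\quad\mu=z_1^{n_0},\quad|y|^2\le1-|\mu|^2 .$$
Let $\bar\mu=\max(|\mu|,3/4)$, so that $|y|^2\le3(1-\bar\mu^2)$. The upper right block of $B^n$ is $\sum_{j<n}\mu^{n-1-j}B_0^jy$, whose norm is at most $4\bar\mu^n|y|$. For $n\ge192$ it follows that
$$\|B^n\|^2\le\max\big\{2\cdot4^{-n},\ \bar\mu^{2n}[1+96(1-\bar\mu^2)]\big\}\le\max\{\tfrac12,\bar\mu^{2n-192}\}\le\max\{\tfrac12,|\mu|^n\}.$$
Taking $n=\lfloor k/n_0\rfloor$ gives $\|A^k\|^2\le1-k/(4T)$ for $k\le T$. The other singular values of $A^k$ are at most $\|A_0^k\|\le1/2$. Hence $\det S_k\ge cV^2k/T$, and these lags contribute at most $CT/V$. ∎

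### 5.2. Proof of Theorem 1

The reversed process satisfies **H1**, with $u_{t-1}=\widetilde\Pi u_t+\widetilde e_{t-1}$, $\widetilde\Pi=\Gamma\Pi'\Gamma^{-1}$ and innovation covariance $\widetilde\Sigma$. It has the same spectral radius, the same $V$ and the same law of $U$. Comparing the two factorizations of the density of $(u_0,u_1)$ gives
$$J=\Sigma^{-1}+\widetilde\Sigma^{-1}-\Gamma^{-1}=\Gamma^{-1}+\Pi'\Sigma^{-1}\Pi+\widetilde\Pi'\widetilde\Sigma^{-1}\widetilde\Pi. \tag{5}$$
A linear change of coordinates acts on $\mathcal I_T$, $\Gamma^{-1}$, $\Sigma^{-1}$ and $J$ by the same congruence. We may therefore standardize the innovations in either time direction when applying the lemmas.

*Proof of (2).* Factor the ordered density forward and backward from time $t$, in the spirit of Lyons and Zheng (1988). Its negative logarithmic gradient in $u_t$ is
$$\xi_t=\Gamma^{-1}u_t-\Pi'\Sigma^{-1}e_{t+1}\mathbf 1_{t<T}-\widetilde\Pi'\widetilde\Sigma^{-1}\widetilde e_{t-1}\mathbf 1_{t>1},$$
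and $-\nabla_i\log p(U)=\mathbb E[\xi_{\pi(i)}\mid U]$. Jensen's inequality gives $\mathcal I_T\preceq TJ$.

The indicators can be dropped in this conditional expectation, because $e_{T+1}$ and $\widetilde e_0$ are centered and independent of $(u_1,\dots,u_T,\pi)$. Both $e_{t+1}$ and $\widetilde e_{t-1}$ are uncorrelated with $u_t$. Therefore
$$\mathcal I_T=T\Gamma^{-1}+\sum_i\mathbb E[\zeta_i\zeta_i'],\qquad\zeta_i=\mathbb E\big[\Pi'\Sigma^{-1}e_{\pi(i)+1}+\widetilde\Pi'\widetilde\Sigma^{-1}\widetilde e_{\pi(i)-1}\mid U\big].$$
By Lemma 1 in both time directions, the last sum is at most
$$CV\ell^{d+1}(\Pi'\Sigma^{-1}\Pi+\widetilde\Pi'\widetilde\Sigma^{-1}\widetilde\Pi).$$
With (5), this proves (2).

*Proof of (3).* Take $\Sigma=I_d$ and a unit vector $v$. Define
$$G_\Pi(\omega)=\frac1T\sum_{t\ne r}\mathbb Ee^{\mathrm i\omega\cdot(u_t-\Pi u_r)},\qquad f(y)=\int\frac{(v\cdot\omega)\sin(\omega\cdot y)\,e^{-2|\omega|^2}}{G_\Pi(\omega)}\,d\omega .$$
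Every term of $G_\Pi$ is positive, and the terms with $t=r+1$ give $G_\Pi(\omega)\ge\frac12e^{-|\omega|^2/2}$. So $f$ and its gradient are bounded by $C$.

Put $f_i=\sum_{j\ne i}f(U_i-\Pi U_j)$. Integration by parts gives
$$-\sum_i\mathbb E[f_i\,v\cdot\nabla_i\log p(U)]=\sum_{t\ne r}\mathbb E[v\cdot\nabla f(u_t-\Pi u_r)]=T\int(v\cdot\omega)^2e^{-2|\omega|^2}d\omega .$$
By Cauchy–Schwarz,
$$v'\mathcal I_Tv\ge cT^2\Big/\sum_i\mathbb Ef_i^2. \tag{6}$$

To bound the denominator, let $\Phi=\sum_te^{\mathrm i\omega\cdot u_t}$ and $\Psi=\sum_te^{\mathrm i\omega\cdot\Pi u_t}$. Apart from two boundary terms, $\Phi-e^{-|\omega|^2/2}\Psi$ is a sum of bounded martingale differences. Its $L^2$ norm is thus at most $C\sqrt T$, and
$$TG_\Pi(\omega)\ge\mathbb E[\Phi\overline\Psi]-T\ge e^{-|\omega|^2/2}\|\Psi\|_2^2-C\sqrt T\,\|\Psi\|_2-T.$$
Together with the lower bound on $G_\Pi$, this yields $\mathbb E|\Psi|^2\le CTe^{3|\omega|^2/2}G_\Pi(\omega)$.

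Let $H(y)=\sum_rf(y-\Pi u_r)$, and let $n_*$ be the largest number of the $u_t$ in one cube of the unit grid. The Sobolev inequality on each cube and Plancherel's identity give
$$\sum_tH(u_t)^2\le Cn_*\Xi,\qquad\Xi=\int(1+|\omega|^2)^{d+1}e^{-4|\omega|^2}\frac{|\Psi(\omega)|^2}{G_\Pi(\omega)^2}\,d\omega .$$
The preceding bounds show that $\mathbb E\Xi\le CT$, and that $\Xi\le CT^2$ always.

From any starting point, the expected number of visits to a cube in the next $T$ steps is at most $K$, and $K\ge1$. Apply Markov's inequality and the strong Markov property $j$ times. Given that a cube is visited, it is visited more than $1+j\lceil2K\rceil$ times with probability at most $2^{-j}$. At most $T$ cubes are visited, so summing over cubes gives $\mathbb P(n_*>CK\ell)\le T^{-2}$.

Since $|f_i-H(U_i)|\le C$, we conclude that $\sum_i\mathbb Ef_i^2\le CTK\ell$. By (6) and Lemma 2,
$$\mathcal I_T\succeq c\,\ell^{-2}\min(T,V)\,\Sigma^{-1}.$$
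Time reversal gives the same bound with $\widetilde\Sigma^{-1}$. We average these two bounds with $\mathcal I_T\succeq T\Gamma^{-1}$ and use $J\preceq\Sigma^{-1}+\widetilde\Sigma^{-1}$. This proves (3). ∎

### 5.3. The three estimators

From now on **H1**–**H4** hold. Let $\bar m$ and $\bar u$ be the sample means of $m(X_t)$ and $u_t$. We write $A\lesssim B$ for $A\le C\ell^CB$.

**Lemma 3.** *Let $n_1=T\varepsilon$, $n_2=T$ and $n_3=\ell^{-C}\min(T,\varepsilon^{-d/2})$. For $j=3$, assume that $T\varepsilon^2\ge1$ and $\varepsilon^{-d/2}>T\varepsilon$. Then*
$$D_j=m(x)-\bar m+b_j+Z_j,$$
*where $b_j$ depends only on the covariates, $|b_j|\le Lh^\beta$, and $\mathbb E|Z_j|^2\le C/(n_j\phi(h))$.*

Since $\bar u$ is centered, is independent of $b_j$ and satisfies $\mathbb E|\bar u|^2\le d/(T\varepsilon^2)$, the lemma implies
$$\|\bar Y+D_j-m(x)\|_2\le\Big(L^2h^{2\beta}+\frac d{T\varepsilon^2}\Big)^{1/2}+\frac C{\sqrt{n_j\phi(h)}}. \tag{7}$$

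*Proof for $j=1,2$.* Write $\phi=\phi(h)$. Let $k$ be the number of terms averaged, and let $b_j$ be the corresponding average of $m(X_t)-m(x)$. Since $k$ is binomial, $\mathbb P(k=0)+\mathbb E[k^{-1}\mathbf 1_{k\ge1}]\le C/(T\phi)$. On $\{k=0\}$ we have $|Z_j|\le2$.

For $j=1$, given $k\ge1$, the indices form a uniform subset independent of the errors. The average of $u_t-\bar u$ over this subset has second moment at most $d/(k\varepsilon)$.

For $j=2$, condition on the covariates at even times. The $m(X_{t-1})$ remain i.i.d. and bounded. The covariance matrix of the differences $u_t-u_{t-1}$ has norm at most $\sup_{|z|=1}|1-z|^2/|1-\rho z|^2\le4$. Both averages therefore have variance at most $C/k$. Finally, $\mathbb E|\bar m-\mathbb Em(X_1)|^2\le1/T$.

*Proof for $j=3$.* Let $s=\varepsilon^{-1/2}$, so that $s^4\le T<s^{d+2}$ and $d\ge3$. Put $S=T\phi D_3$ and $K_0=1+Ts^{-d}$.

By the definition of $\psi$, $\mathbb ES=T\,\mathbb E[I_1F(m(X_1)-m(X_2))]$. Gaussian tails give $F(y)=y+O(1/T)$ for $|y|\le2$. Hence
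$$\mathbb ED_3=\mathbb E[m(X_1)\mid I_1=1]-\mathbb Em(X_1)+O(1/T).$$
As $T/K_0\ge\frac12\min(T,s^d)$, it remains to show that $\mathrm{Var}(S)\lesssim T\phi K_0$. Here and below, variances and covariances of vectors are traces.

Put $\langle k\rangle=1+\min(k,s^2)$. Then
$$\sum_{k\le T}\langle k\rangle^{-d/2}\le CK_0,\qquad\sum_{k\le T}\langle k\rangle^{-(d+2)/2}\le C. \tag{8}$$
A coordinate of $u_{t+k}-u_t$ has variance $2(1-\rho^k)/(1-\rho^2)$, which lies between $c\min(k,s^2)$ and $2k$. It follows that
$$G(\omega)\ge\sum_{1\le k\le T/2}e^{-k|\omega|^2}\ge\frac{c\,e^{-|\omega|^2}}{|\omega|^2+1/T}.$$
The function $y\mathbf 1\{|y|\le\ell\}$ is odd, so $|\widehat F(\omega)|\lesssim|\omega|e^{-2|\omega|^2}$. Thus
$$|\widehat F(\omega)|/G(\omega)\lesssim|\omega|\,(|\omega|^2+1/T)\,e^{-|\omega|^2}. \tag{9}$$

By (9), $|\mathbb E\psi(y+u_t-u_r)|\lesssim\langle|t-r|\rangle^{-(d+3)/2}$ uniformly in $y$. These bounds are summable by (8). Replacing one $X_t$ by an independent copy therefore changes $\mathbb E[S\mid X]$ by a vector of $L^2$ norm $\lesssim\sqrt\phi$. The Efron–Stein inequality gives $\mathrm{Var}(\mathbb E[S\mid X])\lesssim T\phi$.

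For increments $A=u_t-u_r$ and $B=u_{t'}-u_{r'}$, set
$$\chi=\sup_{y,y'}\big|\mathrm{Cov}(\psi(y+A),\psi(y'+B))\big|.$$
Because $\mathbb E[I_tI_{t'}]\le\phi$, it suffices to prove that the sum of $\chi$ over all quadruples is $\lesssim TK_0$. We use conditional variances, as in the local nondeterminism method of Berman (1973).

Let $\Omega$ be $I_2$ plus the covariance matrix of the first coordinates $(A_1,B_1)$, and let $\sigma=\Omega_{12}$. Put
$$\alpha=\frac{\det\Omega}{\Omega_{22}}\ge1+\mathrm{Var}(A_1\mid B_1),\qquad\alpha'=\frac{\det\Omega}{\Omega_{11}}\ge1+\mathrm{Var}(B_1\mid A_1).$$
The diagonal entries of $\Omega$ are at most $CT$. Write the covariance as a double Fourier integral, and apply (9) together with $|e^{-z}-1|\le\min(1,|z|)(1+e^{-z})$ at $z=\sigma\,\omega\cdot\omega'$. We obtain two Gaussian integrals, with precision matrices $\Omega\otimes I_d$ and its diagonal. In both, the coordinates of $\omega$ and $\omega'$ have variances at most $1/\alpha$ and $1/\alpha'$. Hence
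$$\chi\lesssim(\det\Omega)^{-d/2}(\alpha\alpha')^{-3/2}\min\{1,|\sigma|(\alpha\alpha')^{-1/2}\}. \tag{10}$$

Given all errors at distance at least $i$ in time, a coordinate of $u_t$ has variance
$$\frac{1-\rho^{2i}}{(1-\rho^2)(1+\rho^{2i})}\ge c\min(i,s^2).$$
This supplies the lower bounds on $\alpha$ and $\alpha'$ used below.

Sort the four times as $t_1\le t_2\le t_3\le t_4$, with successive gaps $i,j,k$. Each triple of gaps arises from at most $24T$ quadruples, so we need the sum over gaps to be $\lesssim K_0$. By reversibility we may assume $i\ge k$. Let $D=5s^2\ell$. If both endpoints of $A$ are farther than $D$ from both endpoints of $B$, then $|\sigma|\le4T^{-4}$, and such gaps contribute $\lesssim1$ in total. We discard them. Up to signs and interchange, three cases remain.

*Case 1: $A=u_{t_2}-u_{t_1}$ and $B=u_{t_4}-u_{t_3}$.* Here $\alpha\ge c\langle i\rangle$, $\alpha'\ge c\langle k\rangle$ and $\det\Omega\ge\alpha\alpha'$. Also
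$$|\sigma|=\frac{\rho^j(1-\rho^i)(1-\rho^k)}{1-\rho^2}\le\varepsilon\rho^j\langle i\rangle\langle k\rangle .$$
By (10), $\chi\lesssim\varepsilon\rho^j(\langle i\rangle\langle k\rangle)^{-(d+2)/2}$. The sum is $\lesssim1$ by (8).

*Case 2: $A=u_{t_3}-u_{t_1}$ and $B=u_{t_4}-u_{t_2}$.* The same bounds on $\alpha$ and $\alpha'$ hold, and $\det\Omega=\Omega_{22}\alpha$. So
$$\chi\lesssim\langle j+k\rangle^{-d/2}\langle i\rangle^{-(d+3)/2}\langle k\rangle^{-3/2}.$$
The terms with $k\le D$ sum to $\lesssim K_0$. The remaining terms have $i\ge k>D\ge j$, and they sum to $\lesssim T^2Ds^{-2d-6}\lesssim1$.

*Case 3: $A=u_{t_4}-u_{t_1}$ and $B=u_{t_3}-u_{t_2}$.* Now $\alpha\ge c\langle i\rangle$, $\alpha'\ge c\langle\min(i,j)\rangle$ and $\Omega_{22}\ge c\langle j\rangle$. Only $k\le\min(i,D)$ remains, which allows $\lesssim\langle i\rangle$ values of $k$. The sum is therefore
$$\lesssim\sum_{i,j}\langle j\rangle^{-d/2}\langle i\rangle^{-(d+1)/2}\langle\min(i,j)\rangle^{-3/2}.$$
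The terms with $i\le s^2$ give at most $CK_0$. For $i>s^2$ we have $\langle\min(i,j)\rangle=\langle j\rangle$, so these terms give at most $CTs^{-d-1}\le CK_0$. ∎

### 5.4. Proof of Theorem 2

The zero estimator has risk at most one. The upper bounds follow from this fact, from (7), and from $r(n/2)\le2r(n)$. In (ii), $D_3$ is needed only under the conditions of Lemma 3.

For the lower bounds, note that the shuffled sample has the law of $(X_i,m(X_i)+U_i)_{i\le T}$, with $U$ independent of the covariates. Let $\mathcal F$ be the full Fisher matrix of $p$ for location. Then
$$\big\|\sqrt{p(\cdot-v)}-\sqrt p\,\big\|_2^2\le v'\mathcal Fv/4 .$$
Take $v=(2g(X_i))_i$ and average over the covariates. For a common shift of all observations, the information is at most its value $\Lambda I_d$ in the ordered sample, where
$$\Lambda=1-\rho^2+(T-1)\varepsilon^2\le3\min(T\varepsilon,1/\lambda).$$
The total variation distance $\Delta$ between the shuffled samples under $m=g$ and $m=-g$ therefore satisfies
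$$\Delta^2\le\mathrm{tr}\{\mathcal I_T\,\mathrm{Cov}(g(X_1))\}+\Lambda|\mathbb Eg(X_1)|^2\le CN_+\,\mathbb E|g(X_1)|^2, \tag{11}$$
where $\mathrm{Cov}$ is the covariance matrix and the last step uses (2). For the ordered samples, the same argument applies with $2TI_d$ in place of $\mathcal I_T$ and $T$ in place of $N_+$. In either experiment, if $g\in\mathcal M$, the maximum risk is at least
$$|g(x)|^2(1-\Delta). \tag{12}$$

A constant $g$ of norm $c\sqrt\lambda$ gives the lower bound $c\lambda$.

Next fix a unit vector $v_0$ and put
$$g_h=L\,(h^\beta-\mathrm{dist}(\cdot,x)^\beta)_+\,v_0 .$$
This function belongs to $\mathcal M$ when $Lh^\beta\le1$. For $n=T$ or $n=N_+$, let $h_n=\sup\{h:nL^2h^{2\beta}\phi(h)\le1\}$. Letting $h\downarrow h_n$ in the definition of $r$ shows that $r(n)\le2L^2h_n^{2\beta}$. Apply (11) and (12) to $g=cg_h$ with $h=\min(h_n/2,L^{-1/\beta})$. This gives the lower bound $c\,r(n)$ and proves (i) and (ii).

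The first coordinate of $\bar Y+D_1$ is an order-blind estimator in the model with $d=1$. In that model $N_+\le CT\varepsilon$ when $T\varepsilon^2\ge1$. So the lower bound in (iii) follows from (ii). ∎

### 5.5. Proof of Theorem 3

*(a)* Here $r(n)\asymp n^{-a}$ for $n\ge1$. If $T\varepsilon^2\le1$, both $R_T$ and $R_T^{\rm ob}$ are of order one. Otherwise $R_T^{\rm ob}\le R_T^{\rm wi}$, and Theorem 2 gives
$$R_T^{\rm wi}/R_T\asymp1+\min(\varepsilon^{-a},\,T^{1-a}\varepsilon^{2-a}).$$
The minimum is largest at $\varepsilon=T^{-(1-a)/2}$, where it equals $T^{a(1-a)/2}$.

Since $T\varepsilon+\min(T,\varepsilon^{-d/2})\ge T^{d/(d+2)}$, we also have $R_T^{\rm ob}/R_T\lesssim T^{2a/(d+2)}$. The supremum of this ratio is thus at most $T^{a\eta_*+o(1)}$.

For $\varepsilon=T^{-\eta}$, Theorem 2 shows that the exponent of the ratio is
$$\{\min(a,1-2\eta)-a\nu(\eta)\}_+ .$$
This equals $a\eta$ for $\eta\le\eta_*$, and it is smaller than $a\eta_*$ for $\eta>\eta_*$.

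*(b)* Let $\mathcal R(v)$ be the minimax squared error for a mean in the unit ball, given one Gaussian observation with covariance $vI_d$. We use the following standard facts. The function $\mathcal R$ is nondecreasing and $\mathcal R(v)/v$ is nonincreasing, so $\mathcal R$ is continuous. As $v\to0$, $\mathcal R(v)\sim dv$ (Bickel, 1981). As $v\to\infty$, a two-point bound gives $\mathcal R(v)\to1=:\mathcal R(\infty)$.

Fix $\delta\in(0,1)$ and choose $h$ with $bh^{-\kappa}=(1+\delta)\ell$, so that $T\phi(h)\to0$. Consider $m=\mu\pm g_h$ with $|\mu|\le1-Lh^\beta$. When no $X_t$ falls in the ball of radius $h$, the data do not depend on the sign. On this event, the generalized least squares mean is sufficient for $\mu$ and has law $\mathcal N_d(\mu,\Lambda^{-1}I_d)$. Averaging the loss over the sign and rescaling the ball of means, we get
$$R_T\ge(1-T\phi(h))\{L^2h^{2\beta}+(1-Lh^\beta)^2\mathcal R(1/\Lambda)\}.$$
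As $\delta$ is arbitrary, it follows that, uniformly in $\rho$,
$$R_T\ge(1-o(1))\{r_T+\mathcal R(1/\Lambda)\}. \tag{13}$$

Take any sequence of values of $\rho$, and pass to a subsequence along which $T\varepsilon^2\to z\in[0,\infty]$.

*Suppose that $z=\infty$.* Along a further subsequence, $\log(1/\varepsilon)/\ell\to\eta\in[0,1/2]$. Apply (7) with $bh^{-\kappa}=(1-\delta)\log n_j$. Its last term is then polynomially small in $T$. Letting $\delta\downarrow0$, we find that $R_T$, $R_T^{\rm ob}$ and $R_T^{\rm wi}$ are at most
$$(1+o(1))\{w^{-q}r_T+d/(T\varepsilon^2)\},$$
with $w=1$, $\nu(\eta)$ and $1-\eta$ respectively. Here $\Lambda\sim T\varepsilon^2$, so (13) gives
$$\limsup\frac{R_T^{\rm wi}}{R_T}\le2^q,\qquad\limsup\frac{R_T^{\rm ob}}{R_T}\le\max_{0\le\eta\le1/2}\nu(\eta)^{-q}=\Big(1+\frac2{\max(d,2)}\Big)^q. \tag{14}$$

*Suppose that $z<\infty$.* Then $\Lambda\to z$. If $z=0$, use the zero estimator. If $z>0$, then $T\varepsilon\to\infty$, and by Lemma 3 a suitable $D_1$ estimates $m(x)-\bar m$ with vanishing maximum risk. Given the covariates, $\bar Y$ is an isotropic Gaussian vector with mean $\bar m$ in the unit ball and coordinate variance at most $1/(T\varepsilon^2)$. Add to $D_1$ a minimax estimator of this bounded mean. In both cases $R_T^{\rm ob}\le\mathcal R(1/z)+o(1)$, and (13) gives $R_T^{\rm ob}/R_T\to1$.

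Finally, fix $\eta<1/2$ and let $\varepsilon=T^{-\eta}$. Then $1/(T\varepsilon^2)=o(r_T)$, so $R_T\sim r_T$. Apply (11) and (12) to $g_h$ with $bh^{-\kappa}=(1+\delta)\log N_+$. We have $\Delta\to0$ and $\log N_+\sim\nu(\eta)\ell$. Letting $\delta\downarrow0$ gives
$$R_T^{\rm ob}\ge(1-o(1))\,\nu(\eta)^{-q}r_T .$$
The case $d=1$, applied to the first coordinate, gives the matching lower bound for $R_T^{\rm wi}$. Taking the supremum over $\eta<1/2$ shows that the second constant in (14) is attained in the limit. ∎
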